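# OPTIMIZATION PROBLEMS WITH TRANSCENDENTAL SOLUTIONS: NONUNIFORM POLYNOMIAL ALGORITHMS FOR A FIXED NUMBER OF EXPONENTIALS AND POWERS

Claude

*Autonomous unpublished manuscript*

Once a program with rational data contains two exponentials, no finite method is known for comparing its optimal value with a rational number. Fix any first-order property of $m$ real numbers written with $+$, $\times$, $<$ and $\exp$. We prove that for every $L$ the sign of one integral polynomial, of degree and coefficient length polynomial in $L$, decides this property at all algebraic inputs of length $L$. No conjecture is assumed. We deduce exact algorithms for quasiconvex programs with arbitrary linear constraints and a nonlinear part of fixed form, for geometric programs with a fixed number of terms, and for counting the real roots of polynomials with a fixed number of terms. These algorithms run in nonuniform polynomial time: they use an advice string of polynomial length that depends only on $L$.

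*Key words:* Transcendental Numbers, Exponential Cone Programming, Fractional Programming, Geometric Programming, Sparse Polynomials.

## 1. Introduction

Very small convex programs can have optimal values about which almost nothing is known. The minimum of $z$ subject to $y\ge e^r$, $z\ge e^y$ is $e^{e^r}$. We know of no algorithm that decides, for rational $r$ and $s$, whether this value is at most $s$. Numerical approximation succeeds if the two numbers differ, but equality has not been excluded, and there is no bound on the precision required. How hard is it to solve such a program exactly? Must an efficient method wait for progress in transcendental number theory?

Chandrasekaran and Tamir [11] asked when the four arithmetic operations suffice to describe an irrational optimum efficiently. They answered this for quadratic fractional programs and ratio games, representing the optimal value by a polynomial and an isolating interval. Their method is a binary search, which stops because the candidate values are at least $\Delta$ apart, with $\log(1/\Delta)$ polynomial in the input length. For transcendental values such a $\Delta$ is generally unavailable. It is also unavailable for geometric programs, which they proposed to study next, since exponents written in binary produce algebraic numbers of exponential degree.

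We show that one can do without $\Delta$. The instances that are too close to call lie on a few algebraic sets of small degree. Within each of these sets, the instances that are still too close to call lie on a few sets of lower dimension, and so on. All the exceptional behavior at one input length can therefore be recorded in polynomially many bits.

A *nonuniform polynomial algorithm* is a polynomial time algorithm which receives, along with an input of length at most $L$, an *advice* string of length $L^{O(1)}$ that is the same for all such inputs [16]. Equivalently, the problem has Boolean circuits of polynomial size. A set or function is *definable* if it is described by a first-order formula over the reals using constants, $+$, $\times$, $<$ and $\exp$. Logarithms are definable, and so is $x^y$ as a function of both variables. Our main optimization model is

$$\begin{aligned}&\text{Minimize}\quad f_w(z)\\ &\text{s.t.}\quad Ax+Cz\ge b,\qquad z\in K_w,\quad x\in\mathbb R^n .\end{aligned}\tag{1}$$

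Here $K_w\subseteq\mathbb R^k$ and $f_w:K_w\to\mathbb R$ form a fixed definable family with parameter $w\in\mathbb R^p$. We assume that $K_w$ is convex and $f_w$ is quasiconvex. The input consists of the integral data $A,C,b$, whose dimensions are otherwise unrestricted, and of $w$, which may be rational or algebraic. The model includes conic programs with a fixed number of exponential cones and three-dimensional power cones. It also includes the minimization of a nonnegative convex function divided by a positive concave one, both of fixed definable form in $z$.

We prove the following.

(i) For each fixed definable set $S\subseteq\mathbb R^m$ and each $L$, one integral polynomial of degree and coefficient length $L^{O(1)}$ decides membership in $S$, by its sign, at all algebraic points of length $L$.

(ii) For each fixed family, problem (1) is solved exactly by a nonuniform polynomial algorithm. No boundedness, closedness or constraint qualification is needed.

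(iii) The same holds for geometric and signomial programs with a fixed number of terms, and for counting and ordering the real roots of polynomials with a fixed number of terms. Exponents are given in binary.

Macintyre and Wilkie [20] proved that the real exponential field is decidable if Schanuel's conjecture holds; see also [5]. Unconditional procedures are known for a single exponential [21, 27]. Bounds on linear forms in logarithms give ordinary polynomial algorithms for the roots of trinomials [6, 17], and for generic systems with $n+2$ monomials in a fixed number $n$ of variables [26]. For counting the real roots of a tetranomial, and even for the sign of a trinomial at a rational point, the polynomial algorithms that we know apply only to most inputs [2, 10]. To our knowledge, circuits of polynomial size were not known for these two problems. The closest nonuniform result is that of Balaji and Datta [1] on sums of square roots of integers given in unary.

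Our tools come from the counting of rational points on transcendental sets [9, 25]. The essential one is the parametrization theorem with which Binyamini, Novikov and Zak [8] proved Wilkie's conjecture; see [7] for later work. The auxiliary polynomials are constructed as in Wilkie [29] and Habegger [14], and the latter also treats points near a set. These works count points, and they leave out the algebraic part of the set. We must decide on which side of a boundary every point lies, including the points of the algebraic part. For this we run the induction on relative boundaries, and use the auxiliary polynomials to fence those boundaries off.

Section 2 collects the tools, and Section 3 proves (i). Section 4 treats problem (1), and Section 5 contains (iii) and other applications. Section 6 shows that for rational inputs the advice can be a short list of solved instances.

Two limitations should be kept in mind. The exponents in our bounds depend on the fixed formula and are very large. Also, we do not know how to produce the advice efficiently. In particular we do not prove that the transcendental problems are decidable, or that the algebraic ones are in P.

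## 2. Results on algebraic numbers and definable sets

The *height* of a polynomial $Q$ is the largest absolute value of a coefficient, and $\|Q\|$ is the sum of these absolute values. The *size* of an integral polynomial is the larger of its degree and the binary length of its height. The number $m$ of variables is fixed throughout.

Let $T_L$ be the finite set of real roots of nonzero integral univariate polynomials of degree at most $L$ and height at most $2^L$. It contains every number whose representation by a densely written polynomial and an isolating interval has length at most $L$. Its elements have absolute value less than $2^{L+1}$.

**Lemma 1.** *Let $Q$ be an integral polynomial of degree at most $d$ in each of $m$ variables. If $x\in T_L^m$ and $Q(x)\ne0$, then*

$$|Q(x)|\ge\big(\|Q\|\,4^{mdL}\big)^{-L^m}.$$

This is Liouville's inequality [23, Lemma 5]. The field $\mathbb Q(x)$ has degree at most $L^m$, and each coordinate has logarithmic Weil height at most $\log 4^L$.

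**Lemma 2** [3, Chapters 5 and 11]. *A family of at most $N$ integral polynomials of size at most $N$ in $m$ variables can be enlarged to a family of $N^{O(1)}$ integral polynomials of size $N^{O(1)}$ with the following properties. Only $N^{O(1)}$ sign vectors occur on $\mathbb R^m$, and the points with any one sign vector form a connected set.*

This is cylindrical decomposition, with each projected family closed under differentiation so that Thom's lemma applies.

**Theorem 1** [28]. *Every definable $S\subseteq\mathbb R^m$ has the form*

$$S=\{x\mid \exists y\in\mathbb R^l:\ F(x,y,e^{x},e^{y})=0\},\tag{2}$$

*where $F$ is a real polynomial and the exponential is taken coordinatewise. The real exponential field is o-minimal.*

We use two standard consequences of o-minimality [12, Chapter 4]. A nonempty definable set $E$ satisfies $\dim(\overline E\setminus E)<\dim E$. If $\dim E>j$, then the projection of $E$ on some $j+1$ coordinates has an interior point.

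A *shape* is a first-order formula whose atomic formulas are left blank. A set has a given shape and *degree $D$* if it is obtained by filling each blank in one of two ways:

- by a polynomial equation or inequality of degree at most $D$, with arbitrary real coefficients;
- by a relation "$|s|\le M$ and $t=e^s$" between two variables, where $M$ is any positive constant.

Distances are taken in the maximum norm.

**Theorem 2** [8]. *For every shape there is a constant $c$ with the following property. Let $X\subseteq[0,1]^m$ have that shape, degree $D$, and dimension at most $j$. For every integer $r\ge2$ and $0<\varepsilon<1/2$ there are at most $(Dr\log_2(1/\varepsilon))^c$ maps $\varphi:(0,1)^j\to X$ of class $C^r$ such that*

$$|\partial^\alpha\varphi_i|\le\alpha!\qquad(|\alpha|\le r,\ 1\le i\le m),$$

*and every point of $X$ is within $\varepsilon$ of the image of one of them.*

This is the polynomial form of the Yomdin–Gromov lemma proved in [8], applied to the restricted Pfaffian structure. In the terminology used there, $X$ has bounded format and degree polynomial in $D$. The constant does not depend on the coefficients or on $M$, because the Pfaffian complexity of $s\mapsto e^{Ms}$ does not depend on $M$.

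We now derive the statement that replaces the bound $\Delta$. Assume that $L$ is sufficiently large in terms of $m$, and put

$$d=L^{m(m+2)},\qquad u=dL^{m+2},\qquad B=[-2^{L+1},2^{L+1}]^m .$$

For $0\le j\le m$, a *$j$-polynomial* is a sum $G=\sum_JQ_J^2$ over all subsets $J\subseteq\{1,\dots,m\}$ with $j+1$ elements. Each $Q_J$ must be a nonzero integral polynomial in the variables $x_i$, $i\in J$, of degree less than $d$ in each variable and height at most $2^{dL}$. The only $m$-polynomial is the empty sum $0$.

**Theorem 3.** (i) *The real zero set of a $j$-polynomial has dimension at most $j$.*

(ii) *If $G$ is a $j$-polynomial and $x\in T_L^m$, then $G(x)=0$ or $G(x)>2^{-u}$.*

(iii) *Let $X\subseteq B$ have a fixed shape, degree $D$, and dimension at most $j<m$. There is a family of $(DL)^{O(1)}$ $j$-polynomials such that at each point of $X$ one of them is less than $2^{-u}$. The exponent depends only on the shape.*

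**Proof.** (i) The projection of the zero set on the coordinates in $J$ lies in $\{Q_J=0\}$, which has no interior point.

(ii) We have $\log_2\|G\|=O(dL)$. By Lemma 1 a nonzero value of $G$ on $T_L^m$ is at least $2^{-O(dL^{m+1})}$. This exceeds $2^{-u}$ for large $L$.

(iii) Put $r=4u$ and $R=2^{L+2}$. Rescale $B$ to the unit cube, apply Theorem 2 with $\varepsilon=2^{-r}/R$, and scale back. We obtain $(DL)^{O(1)}$ maps $\varphi$ into $X$, with $|\partial^\alpha\varphi_i|\le R\,\alpha!$, whose images come within $2^{-r}$ of every point of $X$. Divide the domain of each map into $8^j$ cubes of side $1/8$. We construct one $j$-polynomial for each map and each cube.

Fix $\varphi$, a cube with center $t_0$, and a set $J$. By Leibniz's rule, a product $\psi$ of at most $md$ components of $\varphi$ satisfies

$$|\partial^\alpha\psi|/\alpha!\le R^{md}\,2^{m^2d+|\alpha|}.$$

For large $L$ we have $d^m2^{dL}R^{md}2^{m^2d}\le2^u$. Hence every $Q$ with the degrees and height allowed for $Q_J$ satisfies

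$$|\partial^\alpha(Q\circ\varphi)|/\alpha!\le2^{u+|\alpha|}\qquad(|\alpha|\le r),\tag{3}$$

and has Lipschitz constant at most $2^u$ on $B$.

Consider those $Q$ whose coefficients lie in $\{0,\dots,2^{dL}\}$. There are more than $2^{Ld^{j+2}}$ of them. To each one attach the Taylor coefficients of $Q\circ\varphi$ at $t_0$ of order less than $r$. These are at most $r^j$ numbers, each of absolute value at most $2^{2r}$. The resulting vectors fall into at most $2^{4r^{j+1}}$ boxes of side $2^{-r}$. For $L\ge4^{m+1}$,

$$4r^{j+1}=4^{j+2}d^{j+1}L^{(j+1)(m+2)}\le Ld^{j+2}.$$

Thus two of the vectors share a box. Let $Q_J$ be the difference of the two polynomials. It is nonzero, its height is at most $2^{dL}$, and its attached Taylor coefficients are at most $2^{-r}$ in absolute value.

Every point of the cube is within $1/16$ of $t_0$. There the Taylor polynomial of $Q_J\circ\varphi$ is at most $2^{j}2^{-r}$ in absolute value. By (3), the remainder is at most $(r+1)^m2^{u+r}16^{-r}\le2^{-r}$. If $x\in X$ is within $2^{-r}$ of the image of the cube, the Lipschitz bound gives

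$$|Q_J(x)|\le(2^m+2^u)2^{-r}\le2^{-2u}.$$

Doing this for every $J$ yields a $j$-polynomial with $G(x)\le2^m2^{-4u}<2^{-u}$ at all such $x$. □

## 3. The deciding polynomial

**Theorem 4.** *For every definable set $S\subseteq\mathbb R^m$ there is a constant $c$ such that, for every $L\ge2$, some integral polynomial $P_L$ of size at most $L^c$ satisfies*

$$P_L(x)>0\quad\text{for }x\in T_L^m\cap S,\qquad P_L(x)<0\quad\text{for }x\in T_L^m\setminus S .$$

**Proof.** The sets $T_L$ increase with $L$, so we may assume that $L$ is large.

*Step 1: restricting the exponential.* Write $S$ as in (2). Let $S'\subseteq S$ be obtained by requiring all coordinates of $x$ and $y$ to lie in $[-M,M]$. Since $T_L^m$ is finite, we can choose $M$ so that $S'$ and $S$ agree on $T_L^m$. We have no bound on $M$, but the shape and degree of $S'$ depend only on $S$.

*Step 2: a tree of polynomials.* For a $j$-polynomial $G$ define

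$$V_G=\{x\in B\mid G(x)=0\},\qquad X_G=\overline{V_G\cap S'}\ \cap\ \overline{V_G\setminus S'} .$$

Thus $X_G$ is the boundary of $V_G\cap S'$ relative to $V_G$. A connected subset of $V_G$ that misses $X_G$ is covered by two closed sets that do not meet on it. It therefore lies inside $S'$ or outside $S'$.

Closure is a first-order operation, so $X_G$ has a shape that depends only on $S$, and degree $L^{O(1)}$. Each point of $X_G$ belongs to $\overline E\setminus E$ for $E=V_G\cap S'$ or for $E=V_G\setminus S'$. By Theorem 3(i), $X_G$ has dimension at most $j-1$, and it is empty when $j=0$.

We build a tree whose nodes at level $j$ are $j$-polynomials. The root, at level $m$, is $0$. The children of a node $G$ at level $j\ge1$ are the $(j-1)$-polynomials that Theorem 3(iii) supplies for $X_G$. The tree has depth at most $m$, so it has $L^{O(1)}$ nodes.

*Step 3: a semialgebraic substitute for $S$.* Take the polynomials $G$ and $2^uG-1$ for all nodes $G$, together with the polynomials $2^{L+1}\pm x_i$. Enlarge this family by Lemma 2. Call the set of points with a given sign vector a *cell*.

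We claim that a cell $Y$ containing a point $x\in T_L^m$ lies inside $S'$ or outside $S'$. Among the nodes that vanish at $x$, which include the root, let $G$ be one of lowest level. Then $Y\subseteq V_G$. No child $G'$ of $G$ vanishes at $x$, so $G'(x)>2^{-u}$ by Theorem 3(ii). This inequality holds throughout $Y$, since the sign of $2^uG'-1$ is constant there. At every point of $X_G$, however, some child is less than $2^{-u}$. Hence $Y$ misses $X_G$. Since $Y$ is connected, the claim follows.

Consequently a point of $T_L^m$ belongs to $S$ if and only if its sign vector appears in a certain list of length $L^{O(1)}$. If the list is empty, take $P_L=-1$.

*Step 4: a single polynomial.* We use rational approximation of the sign function, following Newman [24] and Beigel, Reingold and Spielman [4].

By Lemma 1, we can multiply each polynomial $p$ of the family by a power of 2 of polynomial length so that $p=0$ or $|p|\ge2$ at each point of $T_L^m$. On this set the conditions $p>0$, $p<0$ and $p=0$ are equivalent to $p-1>0$, $-p-1>0$ and $1-p^2>0$. Membership in $S$ then takes the form

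$$\text{there is an } i \text{ such that } q_{ij}(x)>0\text{ for all } j.\tag{4}$$

Each index has at most $N$ values, and $1\le|q_{ij}|\le2^N$ on $T_L^m$, where $N=L^{O(1)}$. Define

$$W(y)=\prod_{l=0}^{N}\big(y^2+2^ly+4^l\big)^N,\qquad \rho(y)=W(-y)/W(y).$$

The polynomial $W$ is positive on $\mathbb R$. For $a,y>0$ the ratio $(y^2-ay+a^2)/(y^2+ay+a^2)$ is less than 1, and it is less than $1/2$ when $a\le y\le2a$. Hence $\rho(y)\le2^{-N}$ and $\rho(-y)\ge2^N$ for $1\le y\le2^N$.

The sum $\sum_j\rho(q_{ij}(x))$ is therefore less than 1 if all the $q_{ij}(x)$ with this $i$ are positive, and greater than $N$ otherwise. It follows that

$$\sum_i\Big(\sum_j\rho(q_{ij}(x))\Big)^{-1}-1$$

is positive when (4) holds and negative when it fails. All its denominators are positive polynomials. Clearing them gives an integral polynomial $P_L$ of size $L^{O(1)}$. □

**Corollary 1.** *Membership in a fixed definable set is decided by a nonuniform polynomial algorithm, when each coordinate is given by a polynomial and an isolating interval.*

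**Proof.** The advice is $P_L$. By Lemma 1, $L^{O(1)}$ bits of each coordinate determine the sign of $P_L(x)$. These bits are obtained with Sturm sequences. □

The corollary recovers the representation of [11] whenever a short one exists.

**Corollary 2.** *Let $\theta$ be a fixed definable real function. Given an algebraic point $w$ of its domain and an integer $N$ in unary, a nonuniform polynomial algorithm returns one of the following:*

(i) *a polynomial and an isolating interval that represent $\theta(w)$;*

(ii) *a rational $\theta'$ such that the closed interval between $\theta(w)$ and $\theta'$ misses $T_N$.*

**Proof.** By Corollary 1 we can compare $\theta(w)$ with any algebraic number. If $|\theta(w)|\ge2^{N+1}$, return $\pm2^{N+1}$ with the same sign. Otherwise bisect to an interval $I$ of length $2^{-N^{O(1)}}$ containing $\theta(w)$. Make it so short that it contains at most one point of $T_N$, and that the algorithm of [15] recovers the minimal polynomial of such a point from the midpoint of $I$.

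Run that algorithm, and compare $\theta(w)$ with the roots in $I$ of whatever polynomial it returns. If one of them equals $\theta(w)$, we have (i). Otherwise choose a rational in $I$ that lies strictly on the same side of each of these roots as $\theta(w)$. □

## 4. Quasiconvex and fractional programming

Corollary 1 does not apply directly to (1), because the number of data is not fixed. Let $\Pi\subseteq\mathbb R^k$ be the set of $z$ for which $Ax+Cz\ge b$ has a solution $x$. This polyhedron may have exponentially many facets. For any set $\Gamma\subseteq\mathbb R^k$ define

$$U(\Gamma)=\{t\in\mathbb R\mid f_w(z)\le t\text{ for some }z\in K_w\cap\Gamma\}.$$

These sets are closed upward, so any two are comparable by inclusion. The set $U(\Pi)$ records whether (1) is feasible, its infimum, and whether the infimum is attained. We identify a list of linear inequalities with its solution set.

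**Theorem 5.** *Fix a definable family $(K_w,f_w)$. There is a nonuniform polynomial algorithm which, given an instance of (1) with $K_w$ convex and $f_w$ quasiconvex, finds a system $\Sigma$ of at most $2k$ integral linear inequalities in $z$ such that*

$$\Sigma\subseteq\Pi\quad\text{and}\quad U(\Sigma)=U(\Pi).$$

*It decides feasibility, boundedness and attainment. It also compares the optimal value exactly with a given algebraic number, or with the optimal value of another such instance.*

The pair $(\Sigma,w)$ is our representation of the solution. It consists of a fixed number of algebraic numbers, and every minimizer of $f_w$ on $K_w\cap\Sigma$ extends to an optimal solution of (1).

**Proof.** We need two subroutines.

First, we can compare $U(\Gamma)$ with $U(\Gamma')$ for explicit lists $\Gamma,\Gamma'$ of rational inequalities. The sets $\{z\in K_w\mid f_w(z)\le t\}$ are convex. By Helly's theorem, $U(\Gamma)$ is therefore the smallest of the sets $U(\Gamma_0)$, where $\Gamma_0$ runs over the sublists with at most $k+1$ members. For lists of this length, inclusion of one set $U$ in another is a fixed definable relation among $w$ and the coefficients. Corollary 1 decides it.

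Second, by Farkas' lemma $\Pi$ is defined by the inequalities $v'Cz\ge v'b$, where $v$ runs over the vertices of $\{v\ge0\mid v'A=0,\ \sum v_i=1\}$. Call these the *basic inequalities*. They have polynomial length. Given a rational $z$, linear programming either confirms that $z\in\Pi$ or finds a basic inequality that $z$ violates [13].

We now describe a recursive procedure. Given a rational affine subspace $E\subseteq\mathbb R^k$, it returns a list $\Gamma$ of basic inequalities and a system $\Sigma$ of at most $2k$ inequalities such that

$$\Sigma\subseteq\Pi\cap E,\qquad U(\Sigma)=U(\Gamma\cap E).\tag{5}$$

Since $\Pi\subseteq\Gamma$, the case $E=\mathbb R^k$ gives the required system.

*Testing a hyperplane.* This step follows Megiddo's multidimensional search [22]. Let $H$ be a rational hyperplane of $E$, and let $H^+,H^-$ be the closed halves of $E$ that it bounds. Obtain $\Gamma_H$ and $\Sigma_H$ by recursion. Both sets $U(\Gamma_H\cap H^\pm)$ contain $U(\Sigma_H)$.

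At least one of them equals $U(\Sigma_H)$. Otherwise some $t\notin U(\Sigma_H)$ belongs to both. The convex set $\{z\in K_w\cap\Gamma_H\mid f_w(z)\le t\}$ then meets both halves. Hence it meets $H$, contrary to (5) for $H$.

Using the first subroutine, we find a half for which equality holds and *discard* it.

*Locating a cell.* Let $j=\dim E$, and choose $j$ of the coordinates, denoted $y_1,\dots,y_j$, that parametrize $E$. Take an integer $N_j$ of polynomial length such that every basic inequality, restricted to $E$ and suitably scaled, has integral coefficients of absolute value at most $N_j$. Put $N_{i-1}=2N_i^2$. Let $\mathcal F_i$ be the set of forms $a_0+a_1y_1+\dots+a_iy_i$ with integers $|a_l|\le N_i$.

Starting from $\sigma_0=\mathbb R^0$, we construct nonempty open polyhedra $\sigma_i\subseteq\mathbb R^i$ on which every form in $\mathcal F_i$ has constant sign. We also keep a rational point of each.

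Suppose that $\sigma_{i-1}$ and its point $s$ are known. A form in $\mathcal F_i$ with $a_i>0$ vanishes on the graph $y_i=g(y_1,\dots,y_{i-1})$ of an affine function $g$, which we call a *candidate*. The difference of two candidates is a multiple of a form in $\mathcal F_{i-1}$. Thus distinct candidates are strictly ordered on all of $\sigma_{i-1}$, in the order of their values at $s$.

These values are rationals of polynomial length. They lie in a known interval and are at least $\delta$ apart, where $\log(1/\delta)$ is polynomial. Finding a candidate whose value lies in a prescribed rational interval is an integer program in $a_0,\dots,a_i$. It is solved in polynomial time by [18]. By bisection we can also find the largest such candidate.

We maintain a lower bound $g^-$ and an upper bound $g^+$, initially $-\infty$ and $+\infty$. A candidate strictly between them is *live*. We also maintain an interval $I$ containing the values at $s$ of all live candidates. Let $\mu$ be the midpoint of $I$. If some live candidate has value at most $\mu$, take the largest such candidate $g$ and test the hyperplane $y_i=g$ of $E$. Set $g^-=g$ if the lower half is discarded, and $g^+=g$ otherwise.

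In every case the remaining live values lie on one known side of $\mu$, so $I$ can be halved. After polynomially many rounds $I$ is shorter than $\delta$. At most one live candidate then remains, and we test it in the same way. Put

$$\sigma_i=\{(y_1,\dots,y_i)\mid (y_1,\dots,y_{i-1})\in\sigma_{i-1},\ g^-<y_i<g^+\}.$$

This set is open and nonempty, and it misses the graph of every candidate. The forms in $\mathcal F_i$ with $a_i=0$ belong to $\mathcal F_{i-1}$. Hence all forms in $\mathcal F_i$ have constant sign on $\sigma_i$. We extend $s$ to a rational point of $\sigma_i$ of polynomial length.

*Completing the procedure.* Regard $\sigma_j$ as a subset of $E$, and let $\Gamma$ consist of all the inequalities in the lists $\Gamma_H$ found above. Every point of $E\setminus\sigma_j$ lies in a discarded half. Therefore

$$U(\Gamma\cap E)\subseteq U(\Gamma\cap\sigma_j)\cup\bigcup_HU(\Sigma_H),\tag{6}$$

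and this remains true if $\Gamma$ is given further inequalities.

Every basic inequality holds on all of $\sigma_j$ or on none of it. Test the known point of $\sigma_j$ for membership in $\Pi$. If it is outside, add a violated basic inequality to $\Gamma$, so that $\Gamma\cap\sigma_j$ becomes empty. If it is inside, then $\overline{\sigma_j}\subseteq\Pi$.

Let $\Sigma$ be a system with the largest $U$ among the empty polyhedron, the systems $\Sigma_H$, and, in the second case, $\overline{\sigma_j}$. The last of these needs $2(k-j)$ inequalities to describe $E$ and at most $2j$ more. By (6),

$$U(\Gamma\cap E)\subseteq U(\Sigma)\subseteq U(\Pi\cap E)\subseteq U(\Gamma\cap E),$$

which proves (5). When $j=0$ no hyperplane is tested, and only this last stage is performed.

Each call makes polynomially many recursive calls on data of polynomial length, and the depth is at most $k$. The running time is therefore polynomial. All the comparisons involve numbers in one set $T_{L'}$ with $L'=L^{O(1)}$, so one deciding polynomial serves for all of them. The remaining questions in the theorem are fixed definable properties of one or two pairs $(\Sigma,w)$ and possibly one more number. Corollary 1 answers them. □

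## 5. Further applications

Consider first a signomial program

$$\begin{aligned}&\text{Minimize}\quad\sum_{i\in I_0}c_ix^{a_i}\\ &\text{s.t.}\quad\sum_{i\in I_l}c_ix^{a_i}\le1\quad(l=1,\dots,q),\qquad x\in\mathbb R^n,\ x>0.\end{aligned}\tag{7}$$

The coefficients and the exponent vectors are rational and written in binary. A geometric program is the case $c_i>0$.

**Corollary 3.** *Fix the total number $t$ of terms in (7). A nonuniform polynomial algorithm decides feasibility, boundedness and attainment, and compares the infimum with a given algebraic number.*

**Proof.** The vector of logarithms of the $t$ monomials ranges over the column space of the $t\times n$ exponent matrix. Choose at most $t$ columns spanning this space, and set the other variables to 1. The program is now described by at most $t+t^2$ rationals and by one of finitely many ways of distributing the terms. Since $x^a$ is definable jointly in $x$ and $a$, Corollary 1 applies. □

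Neither convexity nor the direction of the constraints was used, and equations can be treated in the same way. In one variable we obtain a counterpart, for exponents in binary, of the computation of root multiplicities in [11, Section 6].

**Corollary 4.** *Fix $t$. Let $F$ and $G$ be nonzero integral univariate polynomials with at most $t$ terms each and exponents in binary. A nonuniform polynomial algorithm finds the sign of $F$ at a given real algebraic point, the number of real roots of $F$ in a given rational interval, their multiplicities, and the order of the real roots of $F$ and $G$, including coincidences.*

**Proof.** For $x>0$, the polynomials and their first $t$ derivatives are definable functions of $x$, the coefficients and the exponents. By Descartes' rule each has at most $t-1$ positive roots, counted with multiplicity. On the positive axis each question therefore has a bounded number of possible answers, and each answer is a fixed definable property. Apply Corollary 1. The negative axis is treated by substituting $-x$, and the point 0 by inspection. □

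Minimax problems in fixed dimension are also covered. Suppose that we minimize $\max_{i\le n}f_{w_i}(z)$ over $\bigcap_iK_{w_i}$, for a fixed family as in Theorem 5 and arbitrary $n$. By Helly's theorem the optimal value is determined by at most $k+1$ of the indices. Corollary 1 finds them by comparing all such subsets. One example is the weighted 1-center problem in fixed dimension for an $\ell_p$ norm, with rational $p\ge1$ part of the input. Another is a ratio game in which one player has a fixed number of pure strategies and the entries have the form $ae^{-\tau}$, with rational $a$ and $\tau$ and with $a>0$ in the denominator matrix.

Finally, a finite optimal value $\lambda^*$ of (1) or (7) is a definable function of a fixed number of data, so Corollary 2 applies to it. If $\lambda^*\in T_N$, we obtain its polynomial and interval. In case (ii) of that corollary we obtain a rational at which every integral polynomial of degree at most $N$ and height at most $2^N$ has the same sign as at $\lambda^*$.

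## 6. On finding the advice

Suppose that membership of algebraic points in $S$ is decidable by any finite method. Then $P_L$ can be found by exhaustive search. This is the case unconditionally for the instances of Corollaries 3 and 4, which are semialgebraic once the rational exponents are given. By [20], it is the case for every set definable with rational constants if Schanuel's conjecture holds. For each of our problems, therefore, a finite algorithm yields a polynomial one after a preprocessing stage that depends only on $L$.

The advice can also be acquired while instances are being solved.

**Theorem 6.** *Let $S$ and $c$ be as in Theorem 4, and let $L$ be given. Suppose that rational points of $T_L^m$ are presented in any order, and that their membership in $S$ must be guessed, the correct answer being revealed after each guess. There is an ordinary algorithm, depending only on $m$ and $c$, that takes time $L^{O(1)}$ per point and makes $L^{O(1)}$ errors in total.*

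**Proof.** We use the ellipsoid method as Maass and Turán [19] do for threshold functions. Put $N=\lceil L^c\rceil$, and let $\nu=\binom{N+m}{m}$ be the number of monomials of degree at most $N$. At a rational point of $T_L^m$ each monomial is at most $2^{LN}$ in absolute value, while $|P_L|\ge2^{-mLN}$. Hence every coefficient vector within Euclidean distance $2^{-(m+1)LN}/(2\nu)$ of $P_L$ gives the correct signs. This small ball lies in the ball of radius $\nu2^{N+1}$ about the origin.

Maintain an ellipsoid containing the small ball, and guess by the sign of the polynomial at its center. An error gives an open half-space that contains the small ball but not the center. We then perform one step of the ellipsoid method [13]. By the usual comparison of volumes, only $L^{O(1)}$ such steps are possible. □

Now keep presenting points on which the current guess is wrong, until none is left. Replaying this list reconstructs a correct polynomial. For rational inputs, then, the answers to polynomially many suitably chosen instances of length $L$ yield the answers to all the others in polynomial time.

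## 7. Final remarks

(1) Analyticity alone does not imply Theorem 4, as a construction in the spirit of [9] shows. We build an entire function $g=\sum g_n$ from rational polynomials. At stage $n$ let $s$ be the sum so far, and take $\ell$ very large. Consider the $2^{\ell-1}$ points $(x,s(x))$, where $x\in(0,1)$ is an odd multiple of $2^{-\ell}$. They lie in $T_L^2$ with $L=O(\ell)$. By counting, some assignment of signs to them is produced by no polynomial of size at most $L^n$. Let $g_n$ have these signs at these $x$, vanish at all the $x$ used earlier, and have modulus at most $2^{-n}$ on the disc $|x|\le n$. The conclusion of Theorem 4 then fails for $\{(x,y)\mid y<g(x)\}$.

(2) By [16], none of the decision problems in Theorem 5 and Corollaries 1, 3 and 4 is NP-hard unless the polynomial hierarchy collapses. The procedure of Section 4 uses advice only for questions with a fixed number of data. An ordinary polynomial algorithm for those questions would give one for (1).

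(3) Our argument needs the number of nonlinear terms to be fixed. It gives no polynomial bound for sums of arbitrarily many square roots or logarithms. Whether the advice can be removed remains open, even for counting the real roots of tetranomials.
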